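\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Eex}{E_{\mathrm{ex}}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Eh}{E_{\mathrm{h}}}
\newcommand{\rb}{\bar{\rho}}

\begin{document}
\title{When Hierarchical Random Codes Beat the Expurgated Bound:\\
A Dichotomy for Regular Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the expurgated union--bound exponent of hierarchical
(superposition) random codes exceeds the ordinary expurgated bound of a
discrete memoryless channel. The answer is governed by Jelinek's condition,
that all entrywise powers $Z^{1/\rho}$, $\rho\ge1$, of the Bhattacharyya matrix
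be positive semidefinite. If it holds, then no hierarchy, of any depth and over
any number of letters, improves on the single--letter expurgated exponent at
any rate or composition. Suppose that it fails and that the channel is
regular, a transversality property enjoyed by almost every channel with at
least as many outputs as inputs. Then, for some composition and an interval of
rates, two layers beat both the random coding exponent and the limit of the
multi--letter expurgated exponents of that composition. If the channel is also
symmetric, no composition constraint is needed: each of Gallager's $k$--letter
bounds is beaten on some interval, and with four inputs so is their limit. In
particular, the Shannon--Gallager--Berlekamp conjecture fails for two parallel
binary symmetric channels with arbitrarily weak negative correlation between
their noises.
\end{abstract}

\section{Introduction}

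Barg and Forney \cite{BF02} and Merhav \cite{trc} showed that at low rates,
the typical code of a random ensemble is exponentially better than the
ensemble average. The reason is that a joint type of two codewords is absent
from the typical code if its expected count is exponentially small. The
Lagrange--dual bound of \cite{dual} displays a further effect: a joint type is
also absent if one of its {\it marginals} is too rare. This second constraint
gives the dual formula two nested powers, with parameters $\zeta\ge1+\theta$.
In all the ranges of rates worked out in \cite{dual}, however,
$\zeta=1+\theta$, and the result does not exceed the classical lower bounds on
the reliability function. We ask when the ensemble can be designed so that a
nested constraint of this kind is active and leads beyond the expurgated bound.

Shannon, Gallager and Berlekamp (SGB) \cite{SGB67} conjectured that below the
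critical rate, the reliability function of a discrete memoryless channel (DMC)
is the limit of Gallager's $k$--letter expurgated bounds \cite{Gallager68}.
Katsman, Tsfasman and Vl\u{a}du\c{t} \cite{KTV92} disproved this for $q$--ary
symmetric channels with $q\ge49$, using algebraic--geometric codes. Dalai and
Polyanskiy \cite{DP18}, in the work closest to ours, disproved it for
typewriter channels with an even number $q\ge4$ of inputs or with five inputs,
using unions of cosets of zero--error codes. They asked how the expurgated
bound should be modified in general, so as to exploit at a given rate the
zero--error codes that it uses only at lower rates \cite[Remark 7]{DP18}.

These examples leave open whether the failure is confined to special channels.
We show that it is not, and that neither algebraic structure nor a positive
zero--error capacity is needed. The relevant property is {\it nonnegative
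definiteness}, which Jelinek \cite{Jelinek68} introduced as a sufficient
condition for the $k$--letter bounds to be independent of $k$. Our results are
as follows.
\begin{enumerate}
\item For a nonnegative definite channel, the expurgated union--bound exponent
of every hierarchical ensemble is at most the single--letter expurgated
exponent of the same rate and composition.
\item For every other channel that is {\it regular}, there are a composition
and an interval of rates at which two layers beat the random coding exponent
and the limit of the multi--letter expurgated exponents, even with
time--sharing allowed. Almost every DMC with no more inputs than outputs is
regular.
\item If such a channel is symmetric, then for each $k$, its unconstrained
reliability function exceeds the random coding bound and the $k$--letter
expurgated bound on some interval. With four inputs this also holds for
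$k=\infty$.
\end{enumerate}
Thus, among regular channels, Jelinek's condition characterizes those for which
layering never raises the exponent, and it is necessary for the
fixed--composition form of the SGB conjecture.

Several ingredients are known. Two--layer ensembles were expurgated by
Averbuch, Weinberger and Merhav for the broadcast channel, and the two
constraints that we need appear in \cite[Theorem 3]{AWM19}. Our Theorem
\ref{ach} is a routine extension of this type of bound to any depth. That a
vanishing fraction of codewords suffices for expurgation was shown in
\cite{CGF23}. We also use matrix scaling \cite{Sinkhorn64}, positive
semidefinite minorants in the manner of \cite{Lovasz79,Dalai15,DP18}, and a
Cauchy--Schwarz inequality from entropic optimal transport \cite{Feydy19}. A
geometric relative of the gain is the improvement on random packings of
$\ell_p$ balls, $p>2$, in \cite{EOR91}.

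Section \ref{nab} contains notation and background. Section \ref{mrd} states
and discusses the results, and Section \ref{proofs} proves them.

\section{Notation and Background}
\label{nab}

\subsection{Notation}

All alphabets are finite and logarithms are natural. We write $\bE_Q$ and $I_Q$
for expectation and mutual information under $Q$, and omit $Q$ when it is
understood. The binary entropy function is $h(\cdot)$. Distributions are
treated as column vectors, $\circ$ is the entrywise product, and $K^{\otimes
k}$ is the Kronecker power. Inequalities between vectors or matrices are
entrywise. A dot denotes differentiation with respect to $\rho$. A law of two
copies of a random vector is {\it symmetric} if it is invariant under
exchanging the copies.

A {\it kernel} is a symmetric matrix with entries in $[0,1]$ and unit diagonal.
For a kernel $K$ and a distribution $P$, define
\begin{equation}
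\label{phi}
\phi(K,P)=\min_{\{Q_{XX'}:~Q_X=Q_{X'}=P\}}\{I_Q(X;X')-\bE_Q\ln K(X,X')\}.
\end{equation}
This depends only on the restriction of $K$ to the support of $P$.

\subsection{Background}

Let $W$ be a DMC with input alphabet $\calX$ and output alphabet $\calY$. Put
\[
Z(x,x')=\sum_y\sqrt{W(y|x)W(y|x')},\qquad d(x,x')=-\ln Z(x,x'),\qquad
K_\rho(x,x')=Z(x,x')^{1/\rho}.
\]
The distance $d$, which may be infinite, is extended additively to words. The
reliability function $E(R)$ is the largest error exponent of a sequence of
codes whose rates tend to $R$, under maximum likelihood decoding. We define
$E(R,P)$ in the same way for fixed--composition codes whose compositions tend
to $P$. The random coding exponent for this composition is
\[
\Er(R,P)=\min_V\{D(V\|W|P)+[I(P,V)-R]_+\},
\]
and the sphere--packing bound \cite[Theorem 10.3]{CK11} states that
\begin{equation}
\label{sp}
E(R,P)\le D(V\|W|P)\quad\mbox{for every channel $V$ with } I(P,V)<R.
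\end{equation}
The Csisz\'ar--K\"orner--Marton expurgated exponent \cite[Chapter 10]{CK11} is
\[
\Eex(R,P)=\sup_{\rho\ge1}[G_P(\rho)-\rho R],\qquad
G_P(\rho)=\rho\,\phi(K_\rho,P).
\]
It can sometimes be increased by time--sharing and by using blocks of letters,
so we allow both. Let
\[
\Phi_k(\rho,P)=\sup\frac1k\sum_up_u\,\phi(K_\rho^{\otimes k},P_u),
\qquad \Phi_\infty=\sup_k\Phi_k,
\]
where the first supremum is over all finite mixtures $\sum_up_uP_u$ on
$\calX^k$ whose $k$ marginals average to $P$. Define
\[
\Eex^k(R,P)=\sup_{\rho\ge1}\rho[\Phi_k(\rho,P)-R],\qquad k=1,2,\ldots,\infty.
\]
Without a composition constraint, $\Er(R)$ is Gallager's random coding
exponent, and his expurgated bounds are
\[
\Eex^k(R)=\sup_{\rho\ge1}\ \max_{P\ \mathrm{on}\ \calX^k}
\left\{-\frac\rho k\ln(P^TK_\rho^{\otimes k}P)-\rho R\right\},\qquad
\Eex^\infty(R)=\sup_k\Eex^k(R).
\]
The SGB conjecture would give $E(R)=\max\{\Er(R),\Eex^\infty(R)\}$. By its {\it
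fixed--composition form} we mean the same identity with arguments $(R,P)$.

Following \cite{Jelinek68}, a set $\calS\subseteq\calX$ is {\it nonnegative
definite} if the restriction of $K_\rho$ to $\calS$ is positive semidefinite
(p.s.d.) for all $\rho\ge1$. The channel is nonnegative definite if $\calX$ is.
For finite $d$, this means that $d$ is a squared Euclidean distance
\cite{Schoenberg38}. Every set of two letters is nonnegative definite.

The matrix $K_1=Z$ is a Gram matrix, so it is p.s.d. We call $\calS$ {\it
regular} if, with all matrices restricted to $\calS$,
\begin{itemize}
\item[(i)] $K_1$ is nonsingular, and
\item[(ii)] if $K_\rho$ is singular for some $\rho>1$, then at the smallest
such value $\rb$, there is a vector $w$ with $K_{\rb}w=0$ and
$w^T\dot K_{\rb}w\ne0$.
\end{itemize}
The channel is regular if every subset of $\calX$ is. In (ii), $K_\rho$ is
positive definite for $1\le\rho<\rb$. Hence $w^T\dot K_{\rb}w<0$, and
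$w^TK_\rho w$ is negative just above $\rb$. A regular set is therefore
nonnegative definite if and only if $K_\rho$ is positive definite on it for all
$\rho\ge1$.

\section{Main Results and Discussion}
\label{mrd}

\subsection{Main Results}

A $k$--letter {\it hierarchy} of depth $L\ge1$, rate $R$ and composition $P$
consists of
\begin{itemize}
\item random variables $U_0,U_1,\ldots,U_L$, each a function of the next;
\item a word $X\in\calX^k$, which is a function of $U_L$ and whose $k$
marginals average to $P$;
\item cumulative rates $0=r_0\le r_1\le\cdots\le r_L=kR$.
\end{itemize}
Here $U_0$ is a time--sharing variable, $U_1$ represents the cloud centers,
$U_2$ the sub--clouds, and so on. For $0\le\ell<L$, let $\calQ_\ell$ be the set
of symmetric laws of $(U_L,U_L')$, with the prescribed marginals, such that
$U_\ell=U_\ell'$ and
\begin{equation}
\label{constraints}
I_Q(U_L;U_j'|U_\ell)\le r_j-r_\ell,\qquad j=\ell+1,\ldots,L.
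\end{equation}
Define
\begin{equation}
\label{Lambda}
\Lambda_\ell=\min_{Q\in\calQ_\ell}
\{\bE_Qd(X,X')+I_Q(U_L;U_L'|U_\ell)-(r_L-r_\ell)\}.
\end{equation}
The {\it exponent of the hierarchy} is $\frac1k\min_\ell\Lambda_\ell$, and
$\Eh(R,P)$ is its supremum over all hierarchies of rate $R$ and composition
$P$, for all $k$ and $L$. Depth one gives $\Eex^\infty(R,P)$; see
(\ref{bottom}) below. A {\it two--layer ensemble} is a hierarchy with $k=1$,
$L=2$, $U_0$ constant, $U_1=U$ and $U_2=(U,X)$.

\begin{theorem}
\label{ach}
For every DMC, $E(R,P)\ge\Eh(R,P)$.
\end{theorem}

The next two theorems form the dichotomy.

\begin{theorem}
\label{nogain}
If the support of $P$ is nonnegative definite, then for every $R\ge0$,
\[
\Eh(R,P)=\Eex^\infty(R,P)=\Eex(R,P).
\]
\end{theorem}

\begin{theorem}
\label{gain}
(a) Let the support of $P$ be regular and not nonnegative definite. Then, on a
nonempty open interval of rates, two--layer ensembles have exponents larger
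than $\max\{\Er(R,P),\Eex^1(R,P)\}$.

(b) Let $W$ be regular and not nonnegative definite. Then there are a
composition $P$ and a nonempty open interval of rates on which two--layer
ensembles have exponents larger than
\[
\max\{\Er(R,P),\Eex^\infty(R,P)\}.
\]
\end{theorem}

Consequently, a regular channel satisfies $\Eh(R,P)=\Eex^\infty(R,P)$ for all
$R$ and $P$ if and only if it is nonnegative definite.

We call $W$ {\it symmetric} if a finite group acts on $\calX$ and $\calY$,
transitively on $\calX$, with $W(gy|gx)=W(y|x)$. Modulo--additive channels are
examples.

\begin{theorem}
\label{sym}
Let $W$ be symmetric.

(a) If the set $\calX$ is regular and not nonnegative definite, then for every
finite $k$, $E(R)>\max\{\Er(R),\Eex^k(R)\}$ on a nonempty open interval of
rates.

(b) Let $|\calX|=4$, let $Z$ be nonsingular, and let $z_1\ge z_2\ge z_3$ be the
off--diagonal entries of a row of $Z$. If $z_3\ge z_1z_2$, then $W$ is
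nonnegative definite. If $z_3<z_1z_2$, then
$E(R)>\max\{\Er(R),\Eex^\infty(R)\}$ on a nonempty open interval of rates.
\end{theorem}

\begin{proposition}
\label{generic}
If $|\calX|\le|\calY|$, Lebesgue--almost every DMC is regular. On any finite
abelian group, almost every noise distribution gives a regular
modulo--additive channel.
\end{proposition}

\subsection{Discussion}

\noindent{\it The dual form.}
For a two--layer ensemble, attach multipliers $\zeta-\rho$ and $\rho-1$ to the
two constraints of $\Lambda_0$, and minimize freely over the conditional laws
of $X'$ and then of $U'$. For all $\zeta\ge\rho\ge1$, this gives
\begin{equation}
\label{dualform}
\Lambda_0\ge-\zeta\sum_xP(x)\ln\sum_uP(u)
\Big[\sum_{x'}P(x'|u)Z(x,x')^{1/\rho}\Big]^{\rho/\zeta}-\zeta r_1-\rho(R-r_1).
\end{equation}
The nesting is that of \cite{dual}, with $\rho$ in the role of $1+\theta$. At
$\zeta=\rho$ the variable $U$ disappears. A choice $\zeta>\rho$ pays when
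there are so few clouds that the dominant pairs of codewords of the ordinary
ensemble cannot occur in two different clouds. The price is that each cloud
must itself be a good code of rate $R-r_1$.

\medskip\noindent{\it The source of the gain.}
When Jelinek's condition fails, time--sharing among distributions $P_u$ is
better than using their mixture $P$ at some low rates, whereas at high rates
it is not. Regularity makes the two curves meet with different slopes. At the
meeting point, a single time--shared code is as good as an ordinary one. We
use it as a cloud, and move a little of its rate into the choice of the
time--sharing sequence. The exponent within a cloud increases because the rate
is lower. The exponent between clouds exceeds the ordinary one because the
nested constraint is active. Theorem \ref{nogain} shows that under Jelinek's
condition these two improvements cannot occur together.

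\medskip\noindent{\it Two binary symmetric channels.}
Let $0<p<1/2$ and $q=1-p$. On $\{0,1\}^2$, let the additive noise take the
values $00,01,10,11$ with probabilities $q^2-\eta$, $pq+\eta$, $pq+\eta$,
$p^2-\eta$. Each component is a binary symmetric channel with crossover
probability $p$, and the covariance of the noises is $-\eta$. A direct
expansion gives
\[
z_1=z_2=2\sqrt{pq}+O(\eta^2),\qquad z_3=4pq-\frac{(q-p)^2}{pq}\,\eta+O(\eta^2).
\]
The matrix $Z$ is nonsingular near $\eta=0$. By Theorem \ref{sym}(b), the SGB
conjecture, in its original form, is false for every sufficiently small
$\eta>0$. These channels have no zero transition probabilities.

\medskip\noindent{\it Hard--decision 8--PSK.}
Consider 8--PSK in white Gaussian noise with minimum--distance symbol
decisions. At high signal--to--noise ratio (SNR), the exponents of the
transitions by $1,2,3,4$ sectors are proportional to the squared distances to
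these sectors, namely $\sin^2\frac\pi8$, $\cos^2\frac\pi8$, $1$, $1$. Hence the
ratios $d(0,j)/d(0,1)$, $j=1,\ldots,4$, tend to $1,2,\kappa,\kappa$, where
$\kappa=4+2\sqrt2$. As functions of $\xi=Z(0,1)^{1/\rho}$, the eigenvalues of
$K_\rho$ other than the row sum converge in $C^1[0,1]$ to
\[
1+\sqrt2\xi-(\sqrt2+1)\xi^\kappa,\quad 1-2\xi^2+\xi^\kappa,\quad
1-\sqrt2\xi+(\sqrt2-1)\xi^\kappa,\quad (1-\xi)^2+\xi^2-\xi^\kappa.
\]
Each equals $1$ at $\xi=0$ and has a simple zero at $\xi=1$. The last is
positive on $[0,1)$, and by Descartes' rule of signs, the first three have no
multiple positive zeros. The second is negative just below $1$. Since
$Z(0,1)\to0$, Theorem \ref{sym}(a) applies at every sufficiently high SNR.

\medskip\noindent{\it Scope.}
Theorem \ref{nogain} concerns the exponent $\Eh$, and is not a converse for all
codes. No such converse holds, since the channels of \cite{KTV92} are
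nonnegative definite. Theorem \ref{gain}(b) uses a specially chosen
composition, and makes no claim about $E(R)$ for asymmetric channels. We have
not proved that $k=\infty$ is allowed in Theorem \ref{sym}(a) beyond four
inputs. The gains are strictly positive, but we do not estimate their size.

\section{Proofs}
\label{proofs}

\subsection{Proof of Theorem \ref{ach}}

By passing to $W^k$, we may take $k=1$. For block length $n$, approximate the
law of $U_L$ by a type with the same support. Build a tree of depth $L$ whose
root is labeled by a fixed sequence with the type of $U_0$. Each node at depth
$j-1$ has $2\lceil e^{n(r_j-r_{j-1})}\rceil$ children. Their labels are drawn
independently and uniformly from the conditional type class of $U_j$ given the
label of the parent. The labels of the leaves determine the codewords.

Fix a leaf $m$, depths $\ell<j$, and a joint type $Q$. Count the nodes at depth
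$j$ whose last common ancestor with $m$ is at depth $\ell$, and whose label has
joint type $Q$ with that of $m$. Given the labels on the path to $m$, the label
of any node with this ancestry is uniform on its conditional type class given
the label of the common ancestor. Up to a polynomial factor, the expected count
is therefore at most $e^{na}$, where $a=r_j-r_\ell-I_Q(U_L;U_j'|U_\ell)$.

Fix $\delta>0$, and keep $m$ if each of its counts is at most the corresponding
$e^{n(a+\delta)}$. By Markov's inequality, with probability tending to one,
only a vanishing fraction of the leaves is discarded. Counts are integers, so
the joint type of two retained leaves that separate at depth $\ell$ satisfies
(\ref{constraints}) up to $\delta$, and so does its transpose. The union and
Bhattacharyya bounds show that the error probability of each retained message
is at most a polynomial times the largest value of
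\[
\exp\{-n[\bE_Qd+I_Q(U_L;U_L'|U_\ell)-(r_L-r_\ell)-\delta]\}
\]
over such $\ell$ and $Q$. Now
$I_Q(U_L;U_j'|U_\ell)=H(U_j|U_\ell)-H_Q(U_j'|U_L)$ is convex in $Q$, and for
$j=L$ it is invariant under transposition. Averaging $Q$ with its transpose
thus preserves the constraints and does not increase the bracket. Let
$n\to\infty$ and then $\delta\to0$. Compactness and the lower semicontinuity of
the objective complete the proof. \hfill$\Box$

\medskip
We record the dual form of the bottom level, which has only one constraint. By
the minimax theorem, applied on the compact convex set of symmetric laws with
the prescribed marginals, $U_{L-1}=U_{L-1}'$ and finite distance,
\begin{equation}
\label{bottom}
\Lambda_{L-1}=\sup_{\rho\ge1}\rho\Big[\bE\,\phi(K_\rho^{\otimes k},
P_{X|U_{L-1}})-(r_L-r_{L-1})\Big].
\end{equation}
Here we also used $I(U_L;U_L'|U_{L-1})\ge I(X;X'|U_{L-1})$. Equality holds when
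$U_L$ and $U_L'$ are generated independently from $(U_{L-1},X)$ and
$(U_{L-1},X')$.

\subsection{Properties of the Function $\phi$}

\begin{lemma}
\label{scaling}
For a kernel $K$ and a distribution $P$, there is a unique $b\ge0$, called the
scaling vector of $(K,P)$, with $b\circ Kb=P$. The unique minimizer in
(\ref{phi}) is $Q_b(x,x')=b(x)K(x,x')b(x')$, and
\begin{equation}
\label{var}
\phi(K,P)=2\sum_xP(x)\ln\frac{b(x)}{P(x)}
=\max_{c\ge0}\Big\{2\sum_xP(x)\ln\frac{c(x)}{P(x)}+1-c^TKc\Big\}.
\end{equation}
Both $b$ and $\phi$ are continuous in $(K,P)$. Along a smooth curve of kernels,
$\dot\phi=-b^T\dot Kb$. The function $G_P$ is concave, and
$\dot G_P(\rho)=I_{Q_b}(X;X')$ with $K=K_\rho$. It is strictly concave if the
support of $P$ contains two letters with $0<Z(x,x')<1$.
\end{lemma}

\noindent{\it Proof.}
Off the support of $P$, both $b$ and the maximizing $c$ must vanish. On the
support, the expression in braces is strictly concave in $\ln c$, and it tends
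to $-\infty$ as $\|\ln c\|\to\infty$, because $K\ge0$ has unit diagonal. Its
unique stationary point is characterized by $b\circ Kb=P$. Then $b^TKb=1$, both
marginals of $Q_b$ are $P$, and the objective in (\ref{phi}) equals
$D(Q\|Q_b)+2\sum P\ln(b/P)$. This proves (\ref{var}) and the uniqueness of the
minimizer.

On an alphabet of size $N$, $b(x)^2\le P(x)\le Nb(x)$. Compactness and
uniqueness give the continuity of $b$, and these inequalities then give that of
$\phi$. The formula for $\dot\phi$ is the envelope theorem applied to
(\ref{var}). Next, $G_P(\rho)=\min_Q\{\bE_Qd+\rho I_Q\}$ is concave, with the
stated derivative. If it were affine on an interval, one $Q$ would be optimal
for two values of $\rho$. This is impossible when $0<Z(x,x')<1$, since the
optimal $Q$ satisfies $Q(x,x')^2/[Q(x,x)Q(x',x')]=Z(x,x')^{2/\rho}$.
\hfill$\Box$

\begin{lemma}
\label{minorant}
If $M$ is a p.s.d.\ kernel on the support of $P$ and $M\le K_\rho$ there, then
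$\Phi_\infty(\rho,P)\le\phi(M,P)$. In particular,
$\Phi_\infty(\rho,P)=\phi(K_\rho,P)$ if $K_\rho$ is p.s.d.\ on this support.
\end{lemma}

\noindent{\it Proof.}
Let $b$ be the scaling vector of $(M,P)$ and let $a=Mb$. Then
$\phi(M,P)=-2\sum P\ln a$. Since $b^TMb=1$, the Cauchy--Schwarz inequality
shows that $M-aa^T$ is p.s.d. Hence so is $M^{\otimes k}-(aa^T)^{\otimes k}$.
If $c$ is the scaling vector of $(K_\rho^{\otimes k},P_u)$, then
\[
1=c^TK_\rho^{\otimes k}c\ge c^TM^{\otimes k}c\ge(c^Ta^{\otimes k})^2.
\]
By Jensen's inequality, $\sum P_u\ln(c\circ a^{\otimes k}/P_u)\le0$. That is,
$\phi(K_\rho^{\otimes k},P_u)\le-2\sum P_u\ln a^{\otimes k}$. Average over $u$
and divide by $k$. \hfill$\Box$

\subsection{Proof of Theorem \ref{nogain}}

The following lemma converts a harmful pair of words from two clouds into a
harmful pair within one cloud.

\begin{lemma}
\label{reflect}
If $K$ is a p.s.d.\ kernel and the law of $((A,X),(A',X'))$ is symmetric, then
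\[
\bE\,\phi(K,P_{X|A})\le I(A,X;X'|A')-\bE\ln K(X,X').
\]
\end{lemma}

\noindent{\it Proof.}
Let $\pi$ be the law of $(X,X')$ given $(A,A')=(a,a')$, and let $P_{aa'}$ be
its first marginal. By symmetry, its second marginal is $P_{a'a}$. Let $b$ and
$\tilde b$ be the scaling vectors of these two marginals. By (\ref{var}) and
the log--sum inequality,
\begin{align*}
I_\pi(X;X')-\bE_\pi\ln K-\frac{\phi(K,P_{aa'})+\phi(K,P_{a'a})}2
&=\sum_{x,x'}\pi(x,x')\ln\frac{\pi(x,x')}{b(x)K(x,x')\tilde b(x')}\\
&\ge-\ln(b^TK\tilde b)\ge0.
\end{align*}
The last step is Cauchy--Schwarz, with $b^TKb=\tilde b^TK\tilde b=1$. Averaging
over $(a,a')$ and using symmetry,
\begin{equation}
\label{r1}
\bE\,\phi(K,P_{AA'})\le I(X;X'|A,A')-\bE\ln K(X,X').
\end{equation}
Here $P_{AA'}$ stands for $P_{aa'}$ evaluated at the random pair $(A,A')$.

Now, given $(A,A')$, let $(X,\tilde X)$ follow the minimizer for
$\phi(K,P_{AA'})$. Given $A$ alone, both $X$ and $\tilde X$ have law $P_{X|A}$,
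and $I(X;\tilde X|A)\le I(X;A'|A)+I(X;\tilde X|A,A')$. Therefore,
\begin{equation}
\label{r2}
\bE\,\phi(K,P_{X|A})\le I(X;A'|A)+\bE\,\phi(K,P_{AA'}).
\end{equation}
By symmetry, $I(X;A'|A)=I(A;X'|A')$. The lemma follows from (\ref{r1}),
(\ref{r2}) and the chain rule. \hfill$\Box$

\medskip
Restrict the input alphabet to the support of $P$, so that all the matrices
$K_\rho^{\otimes k}$ are p.s.d. Consider a hierarchy with $L\ge2$. We show that
deleting the layer $U_{L-1}$, together with $r_{L-1}$, does not decrease its
exponent.

Let $\ell\le L-2$, and let $Q$ be feasible at level $\ell$ of the reduced
hierarchy, with objective value $v$. Thus $Q$ satisfies (\ref{constraints}),
except possibly for $j=L-1$. If it satisfies this constraint too, then
$\Lambda_\ell\le v$. Otherwise, put $J=I_Q(U_L;U_L'|U_{L-1}')$. Since
$U_\ell=U_\ell'$ is a function of $U_{L-1}'$,
\[
I_Q(U_L;U_L'|U_\ell)=I_Q(U_L;U_{L-1}'|U_\ell)+J>r_{L-1}-r_\ell+J,
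\]
and so
\[
J-(r_L-r_{L-1})<I_Q(U_L;U_L'|U_\ell)-(r_L-r_\ell)\le0.
\]
Apply Lemma \ref{reflect} with $A=U_{L-1}$, noting that $I(A,X;X'|A')\le J$. By
(\ref{bottom}),
\[
\Lambda_{L-1}\le\sup_{\rho\ge1}\{\bE_Qd+\rho[J-(r_L-r_{L-1})]\}
=\bE_Qd+J-(r_L-r_{L-1})\le v.
\]
In both cases the minimum of the original $\Lambda$'s is at most $v$, as
required.

Repeating the deletion leads to depth one. By (\ref{bottom}), it follows that
$\Eh(R,P)=\Eex^\infty(R,P)$, and this equals $\Eex(R,P)$ by Lemma
\ref{minorant}. \hfill$\Box$

\subsection{Proof of Theorem \ref{gain}(a)}

We begin with two lemmas that serve both parts of the theorem.

\begin{lemma}
\label{two}
Let $P=\sum_up_uP_u$ define a two--layer ensemble, and let $\rho,\rho'\ge1$.
Let $(X,X')$ follow the minimizer for $\phi(K_\rho,P)$, generate $U'$ from $X'$
by the channel $P_{U|X}$, and put $\gamma=I(X;U')$. If $0\le r_1\le R$ and
$r_1<\gamma$, then
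\[
\Lambda_0>G_P(\rho)-\rho R,\qquad
\Lambda_1\ge\rho'\Big[\sum_up_u\phi(K_{\rho'},P_u)-R+r_1\Big].
\]
If $K_\rho$ is nonsingular on the support of $P$, then
$\gamma\ge c_0(\sum_up_u\|P_u-P\|_1)^2$, where $c_0>0$ depends only on $W$, $P$
and $\rho$.
\end{lemma}

\noindent{\it Proof.}
The bound on $\Lambda_1$ follows from (\ref{bottom}). Let $Q$ attain
$\Lambda_0$. Since $I_Q(U,X;U',X')\le R$,
\[
\Lambda_0\ge\bE_Qd+\rho[I_Q(U,X;U',X')-R]\ge\bE_Qd+\rho[I_Q(X;X')-R]
\ge G_P(\rho)-\rho R.
\]
Equality in the second step forces the Markov chain $X-X'-U'$. Equality in the
third forces $Q_{XX'}$ to be the minimizer. Together they would give
$I_Q(U,X;U')\ge I_Q(X;U')=\gamma>r_1$, contrary to (\ref{constraints}).

Finally, $\gamma=\sum_up_uD(TP_u\|TP)$, where $T$ is the transition matrix from
$X'$ to $X$. By Lemma \ref{scaling}, $T$ is obtained from $K_\rho$ by positive
diagonal scalings, so it is invertible when $K_\rho$ is. The last claim follows
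from the inequalities of Pinsker and Jensen. \hfill$\Box$

\begin{lemma}
\label{crit}
There is a finite rate $R_c\ge\dot G_P(1)$ such that $\Er(R,P)\le G_P(1)-R$ for
$R\le R_c$, and $\Eex^1(R,P)=G_P(1)-R$ for $R>R_c$.
\end{lemma}

\noindent{\it Proof.}
Let $b$ be the scaling vector of $(Z,P)$, and let $(X,Y,X')$ have the law
$b(x)b(x')\sqrt{W(y|x)W(y|x')}$. This is a Markov chain, so
$R_c=I(X;Y)$ satisfies $R_c\ge I(X;X')=\dot G_P(1)$. Let $V$ be the channel
from $X$ to $Y$, and let $s(y)=\sum_xb(x)\sqrt{W(y|x)}$. The law of $(X,Y)$ is
$b(x)\sqrt{W(y|x)}s(y)$, and that of $Y$ is $s(y)^2$. Hence
\[
D(V\|W|P)+R_c=2\sum P\ln(b/P)=G_P(1),
\]
which gives the first claim. For $R>R_c$, Theorem \ref{ach} and (\ref{sp}) give
$\Eex^1(R,P)\le G_P(1)-R_c$. The function $\Eex^1(R,P)+R$ is non--increasing and
at least $G_P(1)$. Letting $R\downarrow R_c$ proves the second claim.
\hfill$\Box$

\medskip
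In both parts of the theorem, it suffices to find a single rate $R_*$ with
strict inequality. Indeed, for fixed $r_1$, the minima $\Lambda_0$ and
$\Lambda_1$ are lower semicontinuous in $R$ by compactness, while the competing
exponents are non--increasing. The inequality thus persists just above $R_*$.

Restrict the alphabet to the support of $P$, and let $\rb$ and $w$ be as in the
definition of regularity. Write $G=G_P$, $f(R)=\Eex(R,P)$ and
$F(R)=\Eex^1(R,P)$. Since $Z$ is nonsingular and is not the identity, $G$ is
strictly concave. Put $\bar R=\dot G(\rb)$, so that
$f(\bar R)=G(\rb)-\rb\bar R$.

\medskip\noindent{\it Step 1: $F(\bar R)>f(\bar R)$.}
Let $b$ be the scaling vector of $(K_{\rb},P)$, let $a=K_{\rb}b$, and choose
$\epsilon>0$ with $b\pm\epsilon w>0$. As $w^Ta=0$, the vectors
$P_\pm=(b\pm\epsilon w)\circ a$ are distributions, and their mean is $P$. Taking
$c=b\pm\epsilon w$ in (\ref{var}),
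\[
\Phi_1(\rho,P)\ge\psi(\rho),\qquad
\psi(\rho)=-2\sum P\ln a+1-b^TK_\rho b-\epsilon^2w^TK_\rho w.
\]
At $\rb$, the function $\psi$ agrees with $\phi(K_\rho,P)$, and its derivative
is larger by $-\epsilon^2w^T\dot K_{\rb}w>0$. Thus $\rho[\psi(\rho)-\bar R]$
equals $f(\bar R)$ at $\rb$ and has a positive derivative there.

\medskip\noindent{\it Step 2: the last crossing.}
Let $R_*=\sup\{R:F(R)>f(R)\}$. By Lemma \ref{crit}, $R_*\le R_c$, and so
$\Er(R_*,P)\le f(R_*)$. For every $\rho\ge1$ and $R>R_*$, we have
$\rho[\Phi_1(\rho,P)-R]\le f(R)\le f(R_*)$. Letting $R\downarrow R_*$ gives
$F(R_*)=f(R_*)$. In particular, $R_*>\bar R$. Hence $f(R_*)$ is attained at a
unique $\rho_*\in[1,\rb)$, and $K_{\rho_*}$ is nonsingular.

By the definition of $R_*$, there are rates $R_n\uparrow R_*$ with
$\bar R<R_n<R_*$, parameters $\rho_n$, and decompositions
$P=\sum_up_{n,u}P_{n,u}$, such that
\begin{equation}
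\label{near}
\rho_n\Big[\sum_up_{n,u}\phi(K_{\rho_n},P_{n,u})-R_n\Big]>f(R_n)\ge f(R_*).
\end{equation}
Lemma \ref{minorant} implies that $\rho_n>\rb$.

\medskip\noindent{\it Step 3: the decompositions do not degenerate.}
By the concavity of $G$, $\phi(K_{\rho_n},P)\le\bar R+f(\bar R)/\rho_n$.
Together with (\ref{near}), $\rho_n>\rb$ and $f(\bar R)\ge f(R_*)$, this yields
\[
\sum_up_{n,u}\phi(K_{\rho_n},P_{n,u})-\phi(K_{\rho_n},P)
\ge R_n-\bar R-\frac{f(\bar R)-f(R_*)}{\rb}.
\]
The right side tends to $[f(R_*)-G(\rb)+\rb R_*]/\rb$, which is positive because
$\rho_*\ne\rb$. The function $\phi$ is bounded and uniformly continuous on the
compact set of pairs $(K,P)$. Therefore $\sum_up_{n,u}\|P_{n,u}-P\|_1$ is
bounded away from zero for large $n$.

Apply Lemma \ref{two} with $R=R_*$, $\rho=\rho_*$, $\rho'=\rho_n$ and
$r_1=R_*-R_n$. The values of $\gamma$ are bounded away from zero, so
$r_1<\gamma$ for large $n$. Then $\Lambda_0>f(R_*)$, and by (\ref{near}), also
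$\Lambda_1>f(R_*)$. \hfill$\Box$

\subsection{Proof of Theorem \ref{gain}(b)}

The new difficulty is that $\Phi_\infty$ is unknown in general for $\rho>\rb$.
We construct a composition for which it can be evaluated exactly just above
$\rb$, and for which larger values of $\rho$ are irrelevant at the crossing.

\medskip\noindent{\it Step 1: a minimal set.}
Restrict the alphabet to a set $\calS$ that is minimal among those that are not
nonnegative definite. Then $|\calS|\ge3$. By regularity, $K_\rho$ is positive
definite on every proper subset of $\calS$, for all $\rho\ge1$. Let $\rb$ and
$w$ be as in the definition of regularity of $\calS$, with $\|w\|_2=1$. No
nonzero null vector of $K_{\rb}$ has a zero entry, so the null space is spanned
by $w$.

The graph on $\calS$ that joins letters with $Z(x,x')>0$ is connected.
Otherwise $K_\rho$ would be a direct sum of positive definite matrices. Let $i$
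be a leaf of a spanning tree. Then $\calS\setminus\{i\}$ contains two letters
with $0<Z<1$, the upper bound holding because $Z$ is nonsingular. Choose the
sign of $w$ so that $w(i)>0$. Row $i$ of the equation $K_{\rb}w=0$ provides a
letter $j$ with $w(j)<0$ and $Z(i,j)>0$.

\medskip\noindent{\it Step 2: a singular minorant.}
Subtract $\nu$ from the entries $(i,j)$ and $(j,i)$ of $K_\rho$. Near
$(\rho,\nu)=(\rb,0)$, the smallest eigenvalue of the resulting matrix is
simple, and hence smooth. Its partial derivatives at this point are
$w^T\dot K_{\rb}w<0$ and $-2w(i)w(j)>0$. By the implicit function theorem, it
vanishes along a smooth curve $\nu(\rho)$ with $\nu(\rb)=0$ and
$\dot\nu(\rb)>0$.

Let $M_\rho$ be the matrix along this curve. For $\hat\rho>\rb$ close enough to
$\rb$, and all $\rho\in[\rb,\hat\rho]$, it is a p.s.d.\ kernel with
$M_\rho\le K_\rho$. It has a null vector $w_\rho$, continuous in $\rho$, with
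$w_{\rb}=w$ and with the same signs as $w$.

\medskip\noindent{\it Step 3: the composition, and the exact value of
$\Phi_\infty$.}
Choose a vector $b_0$ with $b_0(i)=0$ and all other entries positive, such that
$j$ is the unique minimizer of $b_0(x)/|w(x)|$ over $\{x:w(x)<0\}$. Normalize
it by $b_0^TK_{\rb}b_0=1$. With $\delta_i$ denoting the point mass at $i$, put
\[
P^0=b_0\circ K_{\rb}b_0,\qquad P^t=(1-t)P^0+t\delta_i,\qquad G_t=G_{P^t}.
\]
By Lemma \ref{scaling}, $G_t$ is strictly concave for $0\le t<1$, and
$G_t\to G_0$ and $\dot G_t\to\dot G_0$ pointwise as $t\to0$.

Let $0<t<1$ and $\rho\in[\rb,\hat\rho]$. Let $b>0$ be the scaling vector of
$(M_\rho,P^t)$, and let $a=M_\rho b$. The line $\{b+sw_\rho\}$ meets the
nonnegative orthant in a segment that contains $b$ in its interior. Call its
endpoints $b_1$ (where $s<0$) and $b_2$ (where $s>0$). As
$(\rho,t)\to(\rb,0)$, we have $b\to b_0$. Hence, after decreasing $\hat\rho$ and
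for all small $t$,
\[
b_1(i)=0\quad\mbox{and}\quad b_2(j)=0\qquad
\mbox{for all }\rho\in[\rb,\hat\rho].
\]
We now fix $\hat\rho$. Since $M_\rho b_u=a$ and $w_\rho^Ta=0$, the vectors
$P_u=b_u\circ a$, $u=1,2$, are distinct distributions, and $b_u$ is the scaling
vector of $(M_\rho,P_u)$. Also, $P^t=p_1P_1+p_2P_2$ for some positive weights.
Neither support contains both $i$ and $j$, so
\[
\phi(K_\rho,P_u)=\phi(M_\rho,P_u)=-2\sum P_u\ln a.
\]
The weighted average of these two numbers is $\phi(M_\rho,P^t)$. By Lemma
\ref{minorant}, this is also an upper bound on $\Phi_\infty(\rho,P^t)$. Thus
\begin{equation}
\label{exact}
\Phi_\infty(\rho,P^t)=\phi(M_\rho,P^t)=\sum_{u=1}^2p_u\phi(K_\rho,P_u),
\qquad\rb\le\rho\le\hat\rho.
\end{equation}
Put $H_t(\rho)=\rho\,\phi(M_\rho,P^t)$. By Lemma \ref{scaling}, with $b$
evaluated at $\rb$,
\begin{equation}
\label{kink}
H_t(\rb)=G_t(\rb),\qquad
\dot H_t(\rb)-\dot G_t(\rb)=2\rb\,\dot\nu(\rb)\,b(i)b(j)>0.
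\end{equation}

\medskip\noindent{\it Step 4: distant values of $\rho$.}
We claim that for fixed $1\le\rho_1<\rho_2$ and all small $t>0$,
\begin{equation}
\label{far}
\sup_{\rho\ge\rho_2}\rho[\Phi_\infty(\rho,P^t)-R]<G_t(\rho_1)-\rho_1R
\qquad\mbox{for all }R\ge\dot G_t(\rho_1).
\end{equation}
To see this, replace the off--diagonal entries in row $i$ and column $i$ of
$K_\rho$ by zeros. By the minimality of $\calS$, the result is p.s.d.\ for all
$\rho\ge1$. For this kernel, a law with finite objective in (\ref{phi}) must
pair $i$ only with itself. Lemma \ref{minorant} therefore gives
\[
\Phi_\infty(\rho,P^t)\le h(t)+(1-t)\phi(K_\rho,P^0)\le h(t)+G_0(\rho)/\rho.
\]
For small $t$ and $R\ge\dot G_t(\rho_1)$, we have $R-h(t)>\dot G_0(\rho_2)$. By
concavity, the left side of (\ref{far}) is then at most
$G_0(\rho_2)-\rho_2[R-h(t)]$. The right side exceeds this by at least
\[
G_t(\rho_1)+(\rho_2-\rho_1)\dot G_t(\rho_1)-G_0(\rho_2)-\rho_2h(t).
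\]
This has a positive limit as $t\to0$, because $G_0$ is strictly concave. The
claim follows.

\medskip\noindent{\it Step 5: the crossing.}
Fix $t>0$ so small that Step 3 applies and (\ref{far}) holds for both
$(\rho_1,\rho_2)=(1,\rb)$ and $(\rho_1,\rho_2)=(\rb,\hat\rho)$. Define the
continuous functions
\[
f(R)=\max_{1\le\rho\le\rb}[G_t(\rho)-\rho R],\qquad
g(R)=\max_{\rb\le\rho\le\hat\rho}[H_t(\rho)-\rho R],
\]
and the rates $R_-=\dot G_t(\rb)<R_+=\dot G_t(1)$. Lemma \ref{minorant} for
$\rho\le\rb$, together with (\ref{exact}) and the second instance of
(\ref{far}), shows that
\[
\Eex^\infty(R,P^t)=\max\{f(R),g(R)\},\qquad R\ge R_-.
\]
By (\ref{kink}), $g(R_-)>f(R_-)$. By the first instance of (\ref{far}),
$g(R_+)<f(R_+)$. Hence there is $R_*\in(R_-,R_+)$ with
\[
f(R_*)=g(R_*)=\Eex^\infty(R_*,P^t).
\]
As $R_*<\dot G_t(1)$, Lemma \ref{crit} gives $\Er(R_*,P^t)\le f(R_*)$.

The maximizer $\rho_*$ for $f(R_*)$ lies in $(1,\rb)$, so $K_{\rho_*}$ is
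nonsingular. Let $\rho'$ attain $g(R_*)$, and take the decomposition in
(\ref{exact}) at $\rho'$. Since $P_1\ne P_2$, the number $\gamma$ of Lemma
\ref{two}, with $\rho=\rho_*$, is positive. For $0<r_1<\min\{\gamma,R_*\}$, that
lemma gives
\[
\Lambda_0>f(R_*),\qquad\Lambda_1\ge g(R_*)+\rho'r_1>f(R_*).
\]
This completes the proof of Theorem \ref{gain}. \hfill$\Box$

\subsection{Proof of Theorem \ref{sym}}

(a) The input set $\calX^k$ of $W^k$ is regular and not nonnegative definite.
Indeed, $K_\rho^{\otimes k}$ first becomes singular at $\rb$. If $e$ is a
coordinate vector, then $w\otimes e^{\otimes(k-1)}$ is a null vector at $\rb$,
and its quadratic form is $w^TK_\rho w$ for every $\rho$. We may thus apply
Theorem \ref{gain}(a) to $W^k$ with the uniform composition. By Theorem
\ref{ach}, it remains to compare the two exponents beaten there, at rate $kR$,
with $k\Er(R)$ and $k\Eex^k(R)$.

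By symmetry and convexity, the uniform input is optimal in Gallager's random
coding bound, and this bound is additive for product inputs. For a given input
distribution, the fixed--composition random coding exponent is at least
Gallager's \cite[Chapter 10]{CK11}. This settles the first comparison.

For the second, let $P$ be any distribution on $\calX^k$. Its images under the
$k$--fold product of the group average to the uniform distribution. For each
image, $\phi$ is at least $-\ln(P^TK_\rho^{\otimes k}P)$, as is seen by taking
$c$ proportional to that image in (\ref{var}). Time--sharing among the images
thus achieves Gallager's expression.

\medskip
(b) Label the inputs $1,2,3,4$. The row sums of $Z$ are equal, which forces
$Z(1,2)=Z(3,4)$, $Z(1,3)=Z(2,4)$ and $Z(1,4)=Z(2,3)$. With
$\xi_m=z_m^{1/\rho}$, the eigenvalues of $K_\rho$ are
\[
1+\xi_1+\xi_2+\xi_3,\quad1+\xi_1-\xi_2-\xi_3,\quad
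1-\xi_1+\xi_2-\xi_3,\quad1-\xi_1-\xi_2+\xi_3.
\]
Nonsingularity of $Z$ gives $z_1<1$, so the first three are positive. If
$z_3\ge z_1z_2$, the fourth is at least $(1-\xi_1)(1-\xi_2)>0$.

Let $z_3<z_1z_2$, and regard the fourth eigenvalue as a function of
$\lambda=1/\rho$. It is negative for small $\lambda>0$. If $z_3=0$, its
derivative is positive. If $z_3>0$, it is an exponential sum with two sign
changes. It then has at most two real zeros, counted with multiplicity, and one
of them is $\lambda=0$. In both cases its positive zero is simple. So $\calX$
is regular and not nonnegative definite.

Let $P$ be uniform. We show that $\Phi_\infty(\rho,P)=\Phi_1(\rho,P)$ for all
$\rho\ge1$. By Lemma \ref{minorant}, only the case $\xi_1+\xi_2>1+\xi_3$ needs
attention. Decrease $\xi_1$ and $\xi_2$ proportionally until their sum is
$1+\xi_3$. Each remains at least $\xi_3$, since the other is at most $1$. The
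resulting kernel $M\le K_\rho$ is therefore p.s.d., and
\[
\Phi_\infty(\rho,P)\le\phi(M,P)=\ln\frac2{1+\xi_3}.
\]
This value is attained by time--sharing between the two disjoint pairs of
letters that correspond to $z_3$, with the uniform distribution on each.

The symmetrization in part (a) now gives
$\Eex^\infty(R)\le\Eex^\infty(R,P)=\Eex^1(R,P)$, and also
$\Er(R)\le\Er(R,P)$. Theorems \ref{ach} and \ref{gain}(a) complete the proof.
\hfill$\Box$

\subsection{Proof of Proposition \ref{generic}}

We may assume that all transition probabilities are positive. Fix $\calS$ and
$Z$, and multiply the off--diagonal entries of $Z$ by $e^{-s}$, with $s$ real.
On $\calS$, the matrix $K_\rho$ becomes the identity plus $e^{-s/\rho}B_\rho$,
where $B_\rho$ is symmetric and analytic in $\rho>0$. By Rellich's theorem
\cite[Chapter II, \S6]{Kato}, the eigenvalues $\beta_m(\rho)$ of $B_\rho$, and
an orthonormal basis of eigenvectors, can be chosen to be analytic. Where
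$\beta_m<0$, put $s_m(\rho)=\rho\ln(-\beta_m(\rho))$. The only eigenvalues of
the modified matrix that can vanish are
\[
1-\exp\{[s_m(\rho)-s]/\rho\}.
\]
The derivative of such an eigenvalue is $w^T\dot K_\rho w$, with $w$ the
corresponding unit eigenvector and $K_\rho$ the modified matrix. Hence
condition (ii) can fail only if $s$ is a critical value of some $s_m$. By the
theorems of Sard and Fubini, the matrices that satisfy (i) but not (ii) form a
null set among symmetric matrices with positive entries and unit diagonal. The
same is true among those invariant under a given abelian group, since the
scaling preserves invariance.

The matrix $Z$ is the Gram matrix of the unit vectors $\sqrt{W(\cdot|x)}$. If
$|\calX|\le|\calY|$, these vectors are linearly independent for almost every
$W$. At such a $W$, condition (i) holds for all subsets, and $W\mapsto Z$ is a
submersion into the symmetric matrices with unit diagonal.

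For additive noise, the eigenvalues of $Z$ are the squared moduli of the
Fourier coefficients of the square root of the noise distribution. Almost
everywhere, none of them vanishes. They can then be varied freely, subject only
to their fixed sum and to equality at conjugate characters. So the map is a
submersion into the invariant matrices with unit diagonal. In both cases,
preimages of null sets are null. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AWM19} R.~Averbuch, N.~Weinberger and N.~Merhav, ``Expurgated bounds
for the asymmetric broadcast channel,'' {\it IEEE Trans.\ Inform.\ Theory},
vol.~65, 2019; arXiv:1711.10299.

\bibitem{BF02} A.~Barg and G.~D.~Forney, Jr., ``Random codes: minimum distances
and error exponents,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~48,
pp.~2568--2573, 2002.

\bibitem{CGF23} G.~Cocco, A.~Guill\'en i F\`abregas and J.~Font--Segura, ``A
refinement of expurgation,'' arXiv:2307.12162, 2023.

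\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press,
2011.

\bibitem{Dalai15} M.~Dalai, ``Elias bound for general distances and stable sets
in edge--weighted graphs,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~61, 2015.

\bibitem{DP18} M.~Dalai and Y.~Polyanskiy, ``Bounds on the reliability function
of typewriter channels,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~64, 2018;
arXiv:1702.07703.

\bibitem{EOR91} N.~D.~Elkies, A.~M.~Odlyzko and J.~A.~Rush, ``On the packing
densities of superballs and other bodies,'' {\it Invent.\ Math.}, vol.~105,
pp.~613--639, 1991.

\bibitem{Feydy19} J.~Feydy, T.~S\'ejourn\'e, F.--X.~Vialard, S.~Amari,
A.~Trouv\'e and G.~Peyr\'e, ``Interpolating between optimal transport and MMD
using Sinkhorn divergences,'' {\it Proc.\ AISTATS}, 2019.

\bibitem{Gallager68} R.~G.~Gallager, {\it Information Theory and Reliable
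Communication}, Wiley, 1968.

\bibitem{Jelinek68} F.~Jelinek, ``Evaluation of expurgated bound exponents,''
{\it IEEE Trans.\ Inform.\ Theory}, vol.~14, pp.~501--505, 1968.

\bibitem{Kato} T.~Kato, {\it Perturbation Theory for Linear Operators}, 2nd
ed., Springer, 1976.

\bibitem{KTV92} G.~L.~Katsman, M.~A.~Tsfasman and S.~G.~Vl\u{a}du\c{t},
``Spectra of linear codes and error probability of decoding,'' in {\it Coding
Theory and Algebraic Geometry}, Lecture Notes in Math.\ 1518, Springer, 1992.

\bibitem{Lovasz79} L.~Lov\'asz, ``On the Shannon capacity of a graph,'' {\it
IEEE Trans.\ Inform.\ Theory}, vol.~25, pp.~1--7, 1979.

\bibitem{trc} N.~Merhav, ``Error exponents of typical random codes,'' {\it IEEE
Trans.\ Inform.\ Theory}, vol.~64, pp.~6223--6235, 2018.

\bibitem{dual} N.~Merhav, ``A Lagrange--dual lower bound to the error exponent
function of the typical random code,'' arXiv preprint, August 2019.

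\bibitem{Schoenberg38} I.~J.~Schoenberg, ``Metric spaces and positive definite
functions,'' {\it Trans.\ Amer.\ Math.\ Soc.}, vol.~44, pp.~522--536, 1938.

\bibitem{SGB67} C.~E.~Shannon, R.~G.~Gallager and E.~R.~Berlekamp, ``Lower
bounds to error probability for coding on discrete memoryless channels, I and
II,'' {\it Information and Control}, vol.~10, pp.~65--103 and 522--552, 1967.

\bibitem{Sinkhorn64} R.~Sinkhorn, ``A relationship between arbitrary positive
matrices and doubly stochastic matrices,'' {\it Ann.\ Math.\ Statist.},
vol.~35, pp.~876--879, 1964.

\end{thebibliography}
\end{document}
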